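# Generalized correlation squares of independent ranks and the best $K$ lines in a square

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Pearson correlation square fits $K$ lines to a bivariate sample and averages the squared correlations within the resulting clusters. We ask what its rank version reports when the two variables are independent and continuous. The answer depends on which $K$ lines are closest, in mean square, to a uniform point of the unit square. We solve this problem for every $K\ge2$. The minimum is $1/(12K^2)$, and it is attained only by equally spaced lines parallel to a side and, when $K=2$, by the two diagonals. The proof rests on a new partial covering inequality for planks. We then derive the null limit of the statistic for fixed $K$ and globally optimal lines. For $K\ge3$, the statistic is of order $1/n$ and has an explicit limit law built from two Gaussian quadratic forms. For $K=2$, it converges in distribution to a variable that equals $0$ or $9/16$, each with probability one half.

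## 1 Introduction

Two variables may follow different linear relationships in different hidden subpopulations. To detect such structure, Li, Tong, and Bickel (2018) proposed the generalized Pearson correlation square $R^2_{\mathcal{GU}}$; see also the journal version, Li et al. (2024). It clusters the observations around $K$ lines and averages the within-cluster squared correlations. Their applications use $K=2$, and their discussion suggests a rank version for mixtures of monotone relationships. Since the lines are chosen to fit the data, some correlation may be created by the fit itself. Does this artifact vanish in large samples of independent variables?

A small calculation shows that the question is delicate. Under independence, centered and rescaled ranks approximate a uniform point $(U,V)$ of the square $Q=[-1/2,1/2]^2$. The mean squared distance from $(U,V)$ to the nearer of the lines $x=\pm1/4$ is $\operatorname{var}|U|=1/48$, and both clusters have correlation zero. For the two diagonals it is $E(|U|-|V|)^2/2$, which is again $1/48$, but the clusters now have correlations $\pm3/4$. To predict the statistic, we must know whether these configurations are optimal and whether similar ties occur for larger $K$.

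Two bodies of work bear on this problem. The first concerns clustering around affine subspaces. It provides algorithms (Bradley and Mangasarian, 2000; Van Aelst et al., 2006), existence and consistency results (García-Escudero et al., 2009), and approximation rates (Canas et al., 2012). Like the theory for $K$-means (Pollard, 1981, 1982), the consistency theorem of Li et al. (2018) assumes that the population optimum is unique. We know of no work that identifies the optimal lines for the square when $K\ge2$.

The second concerns planks, the regions between two parallel lines. By the theorem of Bang (1951), equally spaced lines parallel to a side minimize the *largest* distance from a point of $Q$ to $K$ lines. Bakaev and Polyanskii (2026a) recently proved that, for a given total width, a single plank covers the largest area of a planar convex body. However, the best direction depends on the width, so integrating their theorem does not give the sharp mean square bound. Their underlying volume inequality (Lemma 5 there) gives $25/27$ of the sharp bound, as we show in (S3). Rescaling the axes before applying Bang's argument is a further useful idea, which we take from Ball (1991) and Bakaev and Polyanskii (2026b). Our new tool is a covering inequality that treats a chosen subfamily of planks differently from the rest.

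In this work, we answer three questions.

- First, which lines are optimal? For every $K\ge2$, they are equally spaced lines parallel to a side. The two diagonals are the only further optimum.
- Second, does the rank statistic tend to zero under independence? It does for $K\ge3$. It does not for $K=2$, where about half of all large samples give a value near $9/16$.
- Third, when the statistic tends to zero, can the estimation of the lines be ignored? It cannot. The limit is not the $\chi^2_K$ law that fixed clusters would give, and we compute it explicitly.

Section 2 defines the statistic. Section 3 states the population and asymptotic results, and Section 4 discusses their scope. The Supplementary Material contains the proofs. One elementary inequality there is reduced, by monotonicity, to about two dozen numerical evaluations, which are displayed.

## 2 Sample-level generalized correlation square of ranks

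Let $B_K$ be a multiset of $K$ lines, and let $d_\perp$ denote perpendicular distance. Following Li et al. (2018), for a probability measure $P$ on the plane we write
$$
W(B_K,P)=\int\min_{\ell\in B_K}d_\perp^2(z,\ell)\,P(dz).
$$

Let $(X_i,Y_i)$, $i=1,\dots,n$, be an i.i.d. sample with continuous marginal distributions. Put
$$
U_i=\frac{\operatorname{rank}(X_i)-1/2}{n}-\frac12,\qquad V_i=\frac{\operatorname{rank}(Y_i)-1/2}{n}-\frac12,
$$
and let $P_n$ be the empirical measure of the points $(U_i,V_i)$.

**Definition 2.1.** Choose a global minimizer of $W(\cdot,P_n)$ and assign each $(U_i,V_i)$ to a nearest line. Let $\widehat p_k$ be the fraction of points in cluster $k$, and let $\widehat\rho_k$ be their Pearson correlation, taken to be zero when undefined. The generalized correlation square of the ranks is
$$
R^2_{\mathcal{GR}}=\sum_{k=1}^K\widehat p_k\,\widehat\rho_k^{\,2}.
$$

Thus $R^2_{\mathcal{GR}}$ is $R^2_{\mathcal{GU}}$ computed from ranks. For $K=1$, it is the squared Spearman correlation. Our results hold for every rule that breaks ties among minimizers or among nearest lines.

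## 3 Population-level line centers and asymptotics

### 3.1 Optimal lines under independence

Let $\Pi$ be the uniform distribution on $Q$, and let $x_k=(k-1/2)/K-1/2$ for $k=1,\dots,K$.

**Theorem 3.1.** *For every $K\ge2$ and every multiset $B_K$ of $K$ lines,*
$$
W(B_K,\Pi)\ge\frac1{12K^2}.
$$
*Equality holds exactly for the vertical lines $x=x_k$, for the horizontal lines $y=x_k$, and, when $K=2$, for the two diagonals of $Q$.*

The population measure $\rho^2_{\mathcal{GU}}$ is the expected squared conditional correlation given the nearest optimal line. Theorem 3.1 determines it on every axis-parallel rectangle.

**Corollary 3.2.** *Let $X$ and $Y$ be independent and uniform on bounded intervals, and let $K\ge2$. If the intervals have different lengths, the optimal configuration is unique and $\rho^2_{\mathcal{GU}}=0$. If they have the same length, every optimal configuration gives $0$, except that for $K=2$ the diagonals give $9/16$.*

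**Remark 1.** The specified measure $\rho^2_{\mathcal{GS}}$ conditions on a given index variable instead. Remark 1 of Li et al. (2018) states that $\rho^2_{\mathcal{GU}}\ge\rho^2_{\mathcal{GS}}$. This needs further assumptions. On a centered rectangle with unequal sides, the index $\operatorname{sign}(XY)$ gives $\rho^2_{\mathcal{GS}}=9/16$, whereas $\rho^2_{\mathcal{GU}}=0$.

### 3.2 Asymptotic distribution of $R^2_{\mathcal{GR}}$

Define symmetric $K\times K$ matrices $M$ and $A$ by
$$
z^{\mathsf T}Mz=\frac14\sum_{k=1}^{K-1}(z_{k+1}-z_k)^2+\frac12(z_1^2+z_K^2),\qquad A=(K^2-1)(K^2M-I)^{-1}.
$$
The vectors with entries $\sin\{(k-1/2)j\pi/K\}$ are eigenvectors of $M$, with eigenvalues $\sin^2(j\pi/2K)>K^{-2}$. Hence $A$ is positive definite, with eigenvalues
$$
\frac{K^2-1}{K^2\sin^2(j\pi/2K)-1},\qquad j=1,\dots,K.
$$
Let $\xi$ and $\eta$ be jointly Gaussian vectors, each distributed as $\mathcal N(0,I_K)$, with $\operatorname{cov}(\xi_k,\eta_l)=K^{-3}$ for all $k,l$. Put
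$$
\Lambda_K=\begin{cases}\|A\xi\|^2&\text{if }\xi^{\mathsf T}A\xi>\eta^{\mathsf T}A\eta,\\ \|A\eta\|^2&\text{otherwise.}\end{cases}
$$
The two cases correspond to nearly vertical and nearly horizontal fitted lines.

**Theorem 3.3.** *Suppose that $X$ and $Y$ are independent with continuous distributions. Fix $K$ and let $n\to\infty$.*

1. *If $K\ge3$, then $nR^2_{\mathcal{GR}}\to\Lambda_K$ in distribution.*
2. *If $K=2$, let $E_n$ be the event that the sample covariance of $|U_i|$ and $|V_i|$ is positive. Then $\Pr(E_n)\to1/2$. Conditionally on $E_n$, $R^2_{\mathcal{GR}}\to9/16$ in probability. Conditionally on its complement, $nR^2_{\mathcal{GR}}\to\Lambda_2$ in distribution.*

Since $\Lambda_K$ has no atoms, the consequences for testing are immediate.

**Corollary 3.4.** *Under the assumptions of Theorem 3.3, if $K\ge3$, the test that rejects when $nR^2_{\mathcal{GR}}$ exceeds the $(1-\alpha)$-quantile of $\Lambda_K$ has asymptotic level $\alpha$. If $K=2$, the exact null $(1-\alpha)$-quantile of $R^2_{\mathcal{GR}}$ tends to $9/16$ for every $\alpha\in(0,1/2)$.*

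**Remark 2.** Fixed vertical strips would give the limit $\|\xi\|^2\sim\chi^2_K$. Fitting the lines inflates it substantially. For $K=3$, $\|A\xi\|^2$ is a sum of independent $\chi^2_1$ variables with weights $(32/5)^2$, $(32/23)^2$, and $1$.

## 4 Discussions

For rank data, $K=2$ is the only number of lines for which the statistic fails to vanish under independence. The cause is an exact tie between two fits with different interpretations. The tie is broken by a sample covariance whose sign is pure noise. Permutation tests keep their level, but an observed value near $0.56$ is not by itself evidence of dependence, however large the sample.

Our results concern fixed $K$ and global minimizers. They do not cover a data-driven $K$, or the local optima at which an iterative algorithm may stop. A natural next problem is to find the optimal $K$ lines for the standard bivariate Gaussian distribution for all $K$, which would give the corresponding theory for normal scores.

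---

# Supplementary Material

## S1 Proofs

### S1.1 A partial covering inequality

**Lemma S1.** *Let $S_k=\{(x,y):|x-c_k-\gamma_ky|<e_k\}$, with $e_k>0$ and $\gamma_k\ne0$, for $k=1,\dots,K$. Fix $s>0$ and $\mathcal I\subset\{1,\dots,K\}$. Put*
$$
w_k=\frac{e_k}{1+s\gamma_k^2}\quad(k\in\mathcal I),\qquad w_k=\frac{e_k}{1+s\gamma_k^2/4}\quad(k\notin\mathcal I),\qquad\lambda=1-2\sum_kw_k.
$$
*If $\lambda\ge0$, then*
$$
\operatorname{area}\Big(Q\setminus\bigcup_kS_k\Big)\ge1-2\sum_ke_k+2s\sum_{k\in\mathcal I}w_k|\gamma_k|\,(|\gamma_k|-\lambda).
$$

For empty $\mathcal I$, this is the union bound. For $\mathcal I=\{1,\dots,K\}$, it is Lemma 5 of Bakaev and Polyanskii (2026a) for the square, after rescaling an axis. We also need the intermediate cases. The proof smooths Bang's maximization and applies it in each horizontal slice.

*Proof.* Let $H_k$ be a convex function with $H_k'(u)=\max\{-1,\min(1,u/e_k)\}$. For $h\in\mathbb R^K$, define
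$$
\phi(h)=\max_{u\in\mathbb R}\Big\{\sum_kw_kH_k(u+h_k)-u^2/2\Big\},
$$
and let $u(h)$ be the largest maximizer. The function $\phi$ is convex. The objective has increasing differences in $(u,h_j)$, so $u(h)$ is nondecreasing in each $h_j$. Almost everywhere, $\partial_k\phi=w_kH_k'(u(h)+h_k)$. Hence $|\partial_k\phi|\le w_k$, and every distributional derivative $\partial_j\partial_k\phi$ is nonnegative.

Call $k$ *active* at $h$ if $|u(h)+h_k|<e_k$. Let $\mathcal E$ be the set of $h$ with at least one active index. Write $\gamma_{\mathcal I}$ for $\gamma$ with its coordinates outside $\mathcal I$ set to zero, and put $\sigma=\sqrt s\,(\gamma+\gamma_{\mathcal I})/2$. Then $d_k:=w_k/e_k=1/(1+\sigma_k^2)$.

For any $v\in\mathbb R$ and all small $\varepsilon$, the trial values $u(h)\pm\varepsilon v$ give
$$
\frac{\phi(h+\varepsilon\sigma)+\phi(h-\varepsilon\sigma)-2\phi(h)}{\varepsilon^2}\ge\sum_{k\text{ active}}d_k(\sigma_k+v)^2-v^2.
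$$
If only $k$ is active, the choice $v=1/\sigma_k$ makes the right side equal to $1$. If several indices are active, take $v=0$. The right side is then $\sum_{\rm active}(1-d_k)\ge1$, because maximality of $u(h)$ forces $\sum_{\rm active}d_k\le1$. By Fatou's lemma, the second derivative of $\phi$ in the direction $\sigma$ is at least $\mathbb 1_{\mathcal E}$ in the sense of distributions.

Let $\psi$ be a smooth probability density supported near $0$, let $\mathbf 1=(1,\dots,1)^{\mathsf T}$, and set
$$
G(h)=\int_{-\lambda/2}^{\lambda/2}(\phi*\psi)(h+z\mathbf 1)\,dz.
$$
Then $|\partial_kG|\le\lambda w_k$. The Hessian $G''$ has nonnegative entries. Its $k$th row sum is a difference of two values of $\partial_k(\phi*\psi)$, so it is at most $2w_k$. It follows that $a^{\mathsf T}G''a\le2\sum_kw_ka_k^2$ for every vector $a$. Moreover,
$$
\sigma^{\mathsf T}G''\sigma=\frac s4(\gamma-\gamma_{\mathcal I})^{\mathsf T}G''(\gamma-\gamma_{\mathcal I})+s\gamma_{\mathcal I}^{\mathsf T}G''\gamma.
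$$
Along $h=-c-y\gamma$, the last term is the $y$-derivative of $-s\gamma_{\mathcal I}^{\mathsf T}\nabla G$. Integrating in $y$ gives
$$
\int_{-1/2}^{1/2}\int_{-\lambda/2}^{\lambda/2}(\mathbb 1_{\mathcal E}*\psi)(z\mathbf 1-c-y\gamma)\,dz\,dy\le2\sum_{k\notin\mathcal I}(e_k-w_k)+2s\lambda\sum_{k\in\mathcal I}w_k|\gamma_k|=:R.
$$

Now suppose that $|z|\le\lambda/2$ and $h=z\mathbf 1-c-y\gamma\notin\mathcal E$. Put $x=z+u(h)$. Then $(x,y)$ lies in no $S_k$, and the first-order condition for $u(h)$ reads
$$
z=x-\sum_kw_k\operatorname{sign}(x-c_k-\gamma_ky).
$$
In particular, $|x|\le1/2$. Thus all such pairs $(z,y)$ lie in the image of $Q\setminus\bigcup S_k$ under a piecewise translation, and their area is at most the uncovered area.

This holds for every intercept vector $c$. Averaging over perturbations of $c$ with density $\psi$ shows that the average uncovered area is at least $\lambda-R$. The uncovered area is continuous in $c$, so we may shrink the support of $\psi$. Finally, $\lambda-R$ equals the stated bound. ∎

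### S1.2 Proof of Theorem 3.1

Let $\vartheta_k\in[0,\pi/2]$ be the angle between line $k$ and the vertical axis. Put
$$
\Delta=K\Big/\Big|\sum_ke^{i\vartheta_k}\Big|-1\ge0.
$$
We prove the stronger inequality
$$
12K^2W(B_K,\Pi)\ge1+\min(\Delta,0.04)/200.\tag{S1}
$$
Both sides are continuous and invariant under exchanging the axes. We may therefore assume that $0<\vartheta_k<\pi/2$ for all $k$, and that $t:=\sum\sin\vartheta_k/\sum\cos\vartheta_k<1$.

**Normalization.** Let $\tau$ be a random variable that takes the value $\tan\vartheta_k$ with probability $\pi_k\propto\cos\vartheta_k$. With $\kappa=\sqrt{1+t^2}$, we have
$$
E\tau=t,\qquad E\sqrt{1+\tau^2}=\kappa(1+\Delta).
$$
Let $m(p)$ be the area of the points of $Q$ at distance at least $p/(2\sum\cos\vartheta_k)$ from every line. Then
$$
12K^2W(B_K,\Pi)=\kappa^2(1+\Delta)^2J,\qquad J=\int_0^\infty6p\,m(p)\,dp.
$$
Lemma S1 applies to $m(p)$ with $|\gamma_k|=\tan\vartheta_k$ and $2e_k=p\pi_k(1+\gamma_k^2)$. Write
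$$
a_s(\tau)=\frac{1+\tau^2}{1+s\tau^2},\qquad b_s(\tau)=s\tau\,a_s(\tau).
$$
Taking $\mathcal I=\{1,\dots,K\}$ gives, for every $s>0$,
$$
m(p)\ge\{1-pEa_s(\tau)\}_+\,\{1-pEb_s(\tau)\}_+.\tag{S2}
$$
The choice $s=1$ yields $J\ge1-t/2$, and hence
$$
12K^2W(B_K,\Pi)\ge(1+\Delta)^2\{1-t(1-t)^2/2\}\ge\tfrac{25}{27}(1+\Delta)^2.\tag{S3}
$$
This proves (S1) when $\Delta\ge0.04$.

For smaller $\Delta$, we compare $m$ with $m_0(p)=\Pr(|\epsilon_1+t\epsilon_2|>\kappa^2p)$, where $\epsilon_1,\epsilon_2$ are independent and uniform on $[-1,1]$. Note that $\int6p\,m_0(p)\,dp=\kappa^{-2}$. Put $p_0=(1-t)/\kappa^2$ and $p_1=(1+t)/\kappa^2$. Then $m_0(p)$ equals $1-\kappa^2p$ on $[0,p_0]$, equals $(1+t-\kappa^2p)^2/(4t)$ on $[p_0,p_1]$, and vanishes beyond $p_1$.

**Narrow planks.** Let $0<p\le p_0$. Set
$$
s_*=\begin{cases}t^{-1/2},&t\le1/9,\\1,&t>1/9,\end{cases}\qquad a_*=1-\frac{(s_*-1)t}{2\sqrt{s_*}},\qquad\mu=1-p_0a_*>t.
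$$
Apply Lemma S1 with $s=s_*$ and $\mathcal I=\{k:|\gamma_k|>1-pa_*\}$.

We have $a_s\le1$ on $\mathcal I$ and $a_{s/4}(\tau)\le1+\tau$ off $\mathcal I$. Therefore $\lambda\ge1-p(1+t)\ge0$. Also, $a_{s/4}(\tau)\ge a_s(\tau)\ge1-(s-1)\tau/(2\sqrt s)$, so $\lambda\le1-pa_*$. The lemma gives
$$
m(p)\ge m_0(p)-pE(\tau-t)^2+pE\{b_{s_*}(\tau)(\tau-1+pa_*)_+\}.\tag{S4}
$$

**Wide planks.** Parametrize $p\in(p_0,p_1)$ by $v\in(0,1)$, and put
$$
p=p_0\frac{1+tv}{1-tv},\qquad s=\frac vt,\qquad\zeta=\frac{1-v}{1-tv}.
$$
Then $1-pa_s(t)=t\zeta$, $1-pb_s(t)=\zeta$, and $m_0(p)=t\zeta^2$. Subtracting the tangent lines at $t$ and using $E\tau=t$, we obtain
$$
\delta_a:=Ea_s(\tau)-a_s(t)=\frac{t-v}{(1+tv)^2}\,E\frac{(\tau-t)^2(1-tv-2v\tau)}{t+v\tau^2},
$$
$$
\delta_b:=Eb_s(\tau)-b_s(t)=\frac{t-v}{t(1+tv)^2}\,E\frac{(\tau-t)^2\{v\tau(1-tv)+2tv\}}{t+v\tau^2}.
$$
Thus $\delta_b\ge0$ for $v\le t$, and $\delta_b\le0$ for $v\ge t$. From (S2),
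$$
m(p)\ge m_0(p)-p\zeta\times\begin{cases}(\delta_a)_++t\delta_b,&v\le t,\\ \delta_a,&v\ge t.\end{cases}\tag{S5}
$$

**Integration.** In the wide range,
$$
3p^2\zeta\,dp=6p_0^3\,t\,\frac{(1+tv)^2(1-v)}{(1-tv)^5}\,dv.
$$
Multiply (S4) and (S5) by $6p$, move the positive part inside the expectation, and integrate. This gives
$$
J\ge\kappa^{-2}-2\kappa^{-6}E\{(\tau-t)^2F(\tau)\},\qquad F=F_1+F_2+F_3,\tag{S6}
$$
where, with $\omega(v)=6t(1-t)^3(1-v)|v-t|/(1-tv)^5$,
$$
F_1=(1-t)^3-D,\qquad D=\frac{(1-t)^3b_{s_*}(\tau)}{(\tau-t)^2}\int_0^13u^2\{\tau-1+(1-\mu)u\}_+\,du,
$$
$$
F_2=\int_0^t\omega(v)\,\frac{\max\{(1+tv)(1-v\tau),\ v\tau(1-tv)+2tv\}}{t+v\tau^2}\,dv,
$$
$$
F_3=\int_t^1\omega(v)\,\frac{v(t+2\tau)-1}{t+v\tau^2}\,dv.
$$
Here $D=0$ for $\tau\le\mu$. The next lemma is proved in Section S1.3.

**Lemma S2.** *For $0<t<1$ and $\tau>0$,*
$$
F(\tau)\le L_t(\tau):=\frac{0.94\,\kappa^2}{\kappa\sqrt{1+\tau^2}+1+t\tau}.
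$$

Since $\kappa^2(1+\tau^2)-(1+t\tau)^2=(\tau-t)^2$, we have
$$
E\{(\tau-t)^2L_t(\tau)\}=0.94\,\kappa^2E\{\kappa\sqrt{1+\tau^2}-1-t\tau\}=0.94\,\kappa^4\Delta.
$$
Hence (S6) gives
$$
12K^2W(B_K,\Pi)\ge(1+\Delta)^2(1-1.88\Delta)=1+\Delta(0.12-2.76\Delta-1.88\Delta^2).
$$
The last bracket exceeds $1/200$ for $\Delta\le0.04$. This proves (S1).

**Equality.** Equality in the theorem forces $\Delta=0$. After exchanging the axes if necessary, $\tan\vartheta_k=t\in[0,1]$ for every $k$.

If $t=0$, the lines are vertical, and they must meet $Q$. An interior gap of length $g$ costs $g^3/12$, and an end gap costs $g^3/3$. Strict convexity forces the lines $x=x_k$.

If $0<t<1$, then (S4) and (S5) give $m\ge m_0$, so $m=m_0$ by continuity. At $p=p_0$, each plank meets each horizontal line in an interval of length $(1-t)/K$. Since $m(p_0)=t$, these intervals are disjoint and inside $Q$ at every height in $[-1/2,1/2]$. Thus one line is leftmost throughout, and its horizontal distance from the left side is at least $(1-t)/(2K)$. Since $m(p_1)=0$, this distance is also at most $(1+t)/(2K)$. But it varies by exactly $t$ from bottom to top. Hence $t\le t/K$, a contradiction.

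If $t=1$, then (S2) with $s=1$ forces $m(p)=(1-p)_+^2$. Letting $p\to0$ shows that the union of the lines has length $K\sqrt2$ inside $Q$. The lines are therefore distinct diagonals, and $K=2$.

Direct integration shows that the listed configurations attain equality. ∎

### S1.3 Proof of Lemma S2

**Preliminary bounds.** Put
$$
T=\frac{1-t^3}{(1+t)^3},\qquad C=\frac{t(1-t)(2+t)}{(1+t)^3},\qquad g=\frac{t(2+t)}{1+2t}\le\min(1,2t).
$$
The inequality $(1+t\tau)/(1+t^2)\le(1+\sqrt{1+\tau^2})/2$ gives
$$
L_t(\tau)\ge L(\tau):=\frac{1.88}{1+3\sqrt{1+\tau^2}}.
$$
The substitution $v=(x+t)/(1+tx)$, with $x\in(-t,1)$, yields
$$
\omega(v)\,dv=\frac{6t(1-t)}{(1+t)^3}\,|x|(1-x)(1+tx)\,dx.\tag{S7}
$$
On $(t,1)$, this measure has mass $C/2$, and the mean of $v$ is $t/g$. The fraction in $F_3$ is concave in $v$, so Jensen's inequality gives
$$
F_3\le C\,\frac{\tau+g-1}{\tau^2+g}.\tag{S8}
$$
The fraction in $F_2$ is at most $(1+tv)/t$, because $v\tau\le1+v\tau^2/t$. By (S7),
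$$
F_2\le\frac{t^2(1-t)(3+2t-t^2-t^3)}{(1+t)^3}=T-(1-t)^3.
$$
Consequently $F\le\Phi-D$, where, with $w=g/(g+\tau^2)$,
$$
\Phi(t,\tau)=T+C\,\frac{\tau+g-1}{\tau^2+g}=(1-w)T+w\,\frac Cg\,(\tau+t).\tag{S9}
$$

For $\mu<\tau\le1$, put $z=(\tau-\mu)/(1-\mu)$. The integral in $D$ equals $(1-\mu)z^2(6-4z+z^2)/4$. Since $(6-4z+z^2)(1+z)\ge6$ and $\mu>t$,
$$
D\ge\frac{3(1-t)^3b_{s_*}(\tau)}{2(1+\tau-2t)}\Big(1-\frac{\mu-t}{\tau-t}\Big)^2.\tag{S10}
$$
Finally, writing $r=\sqrt t$, the definition of $\mu$ gives
$$
\mu-t=\frac{t^2(1-t)}{1+t^2}\quad(t>1/9),\qquad\mu-t\le r^4+\tfrac12r^{3/2}(1-r)\le0.23\,r\quad(t\le1/9).\tag{S11}
$$

**Case 1: $\tau\ge1$.** Here $b_{s_*}(\tau)\ge\tau$, and the integral in $D$ equals $\tau-(1+3\mu)/4$. Using $t^2\le\tau t^2$ and $\tau-t\ge\tau(1-t)$, we get
$$
\tau F_1\le\tfrac14(1-t)(1+3\mu-8t+4t^2)_+.
$$

In $F_2$, the first entry of the maximum is at most $1$, and the second is at most $(t+v\tau^2)/\tau$. So the fraction is at most $\tau^{-1}\max\{1,(4tv)^{-1/2}\}$. In (S7), put $x=-t(1-u)$, so that $v\ge tu$ and $(1-x)(1+tx)\le5/4$. Since $\int_0^1(1-u)\max\{1,(4u)^{-1/2}\}\,du=71/96<3/4$, we obtain
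$$
\tau F_2\le\frac{45\,t^2(1-t)}{8(1+t)^3}.
$$
This bound increases up to $t=1/2$, where it takes its maximum $5/24$.

For $t>1/9$, (S11) gives $\tau F_1\le(1-t)^3(1-3t)_+/4$. On $(1/9,1/5]$, $[1/5,1/3]$, and $[1/3,1)$, the quantity $\tau(F_1+F_2)$ is therefore at most $0.118+0.105$, $0.052+0.176$, and $5/24$, respectively. Each is below $0.23$. Also $C\le0.23$, because $t(1-t)/(1+t)^2$ is always at most $1/8$, and is at most $1/9$ for $t\le1/5$.

For $t\le1/9$, we have $C\le0.152$, and (S11) gives
$$
\tau(F_1+F_2)\le\tfrac14+\tfrac38r^{3/2}-\tfrac54r^2+\tfrac{59}8r^4\le\tfrac14+\tfrac38r^{3/2}-0.43\,r^2\le0.275.
$$
The last step holds because the preceding expression increases on $0\le r\le1/3$.

Put $y=\tau/\sqrt{1+\tau^2}\in[2^{-1/2},1]$. Then $\tau L(\tau)\ge y/2$. The fraction in (S8) increases with $g$, so $\tau F_3\le Cy^2$. Both $0.23+0.23y^2$ and $0.275+0.152y^2$ lie below $y/2$ at the endpoints of this interval, and hence throughout it by convexity. This settles Case 1.

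**Case 2: $\tau\le1$ and $t\le1/9$.** Write $\tau=rx$ and $q=(1-t)^2\ge64/81$. For $\tau\le1$, we have
$$
\frac{1-t}{1+\tau-2t}\ge\frac1{1+\tau},\qquad\frac{b_{1/r}(\tau)}{1+\tau}\ge\frac x{1+x}.
$$
Thus (S10) and (S11) give $D\ge q\,\Gamma(x)$, where $\Gamma$ is the nondecreasing function
$$
\Gamma(x)=\frac{3x}{2(1+x)}\Big(1-\frac{0.23}{x-1/3}\Big)^2\quad(x\ge0.72),\qquad\Gamma(x)=0\quad(x<0.72).
$$

In this range of $t$, we have $T+C/6\le q$, and $rC/g$ increases with $t$. Hence the terms of (S9) satisfy
$$
\frac Cg(\tau+t)\le l(x):=0.264x+0.088,\qquad w\ge w_0(x):=\frac{19}{19+11x^2}.
$$
For $x\le1.8$, we also have $l(x)<q$. So on an interval $[x',x'']\subset[0,1.8]$,
$$
F\le\{1-w_0(x'')-\Gamma(x')\}_++w_0(x'')\,l(x''),\qquad L(\tau)\ge L(x''/3).
$$
Table S1 compares these bounds.

**Table S1.** Upper bounds are rounded up and lower bounds are rounded down.

| $[x',x'']$ | $[0,0.72]$ | $[0.72,0.9]$ | $[0.9,1.2]$ | $[1.2,1.8]$ |
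|---|---|---|---|---|
| Upper bound for $F$ | .445 | .438 | .425 | .407 |
| Lower bound for $L$ | .460 | .454 | .444 | .417 |

For every $t$, the function $\Phi$ increases in $\tau\in[0,1]$, since its derivative has the sign of $g+2\tau(1-g)-\tau^2$. Here $g<1/5$, so $\Phi\le T+Cg/(1+g)\le T+C/6\le q$. For $x\ge1.8$, this gives $F\le1-\Gamma(1.8)<0.315<L(1)$, which settles Case 2.

**Case 3: $\tau\le1$ and $t>1/9$.** We first show that $\Phi$ decreases in $t$ when $0.3\le\tau\le1$. Differentiate the second form in (S9). The three resulting terms are
$$
(1-w)T'=-\frac{3(1-w)(1+t^2)}{(1+t)^4},
$$
$$
w\,\partial_t\Big\{\frac Cg(\tau+t)\Big\}=w\,\frac{1-7t^2-\tau(2+6t-2t^2)}{(1+t)^4},
$$
$$
(1-w)\,g'\,\frac Cg\,\frac{\tau+g-1}{\tau^2+g}\le\frac{(1-w)(1-t^3)}{(1+2t)(1+t)^3}\le\frac{1-w}{(1+t)^4}.
$$
In the last line we used $(\tau+g-1)/(\tau^2+g)\le1/2$. Since $1-w=w\tau^2/g\ge w\tau^2/(2t)$, the three terms add up to
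$$
(1+t)^4\,\partial_t\Phi\le w\,(1-2\tau-\tau^2/t-7t^2)\le w\,(0.4-0.09/t-7t^2)<0.
$$

For $t\ge0.45$, it follows that $F\le\Phi(0.45,1)<0.372$. In the same range,
$$
L_t(\tau)\ge\frac{0.94}{\sqrt2/\kappa+(1+t)/\kappa^2}>0.376.
$$

For $1/9\le t\le0.45$, define
$$
D_0(t,\tau)=\frac{3(1-t)^3\tau}{2(1+\tau-2t)}\Big(\frac{\tau-\mu_t}{\tau-t}\Big)^2\quad\text{if }\tau>\mu_t:=\frac{t(1+t)}{1+t^2},
$$
and $D_0=0$ otherwise. By (S10), $D\ge D_0$ for $t>1/9$. The function $D_0$ is nondecreasing in $\tau$. It is nonincreasing in $t$, because $\mu_t-t$ increases and $(1-t)^3/(1+\tau-2t)$ decreases when $\tau>t$.

Therefore, on a box $[t',t'']\times[\tau',\tau'']$ with $\tau''\ge0.3$, it suffices to check that
$$
\Phi(t',\tau'')-D_0(t'',\tau')<L(\tau'').
$$
The boxes in Table S2 cover the remaining region. ∎

**Table S2.** The third column is rounded up and the fourth is rounded down.

| $[t',t'']$ | $[\tau',\tau'']$ | $\Phi(t',\tau'')-D_0(t'',\tau')$ | $L(\tau'')$ |
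|---|---|---|---|
| $[1/9,1/6]$ | $[0,.3]$ | .4541 | .4549 |
| | $[.3,.48]$ | .4239 | .4344 |
| | $[.48,.7]$ | .3910 | .4032 |
| | $[.7,1]$ | .3447 | .3585 |
| $[1/6,.23]$ | $[0,.35]$ | .4442 | .4499 |
| | $[.35,.5]$ | .4198 | .4317 |
| | $[.5,.7]$ | .3780 | .4032 |
| | $[.7,1]$ | .3417 | .3585 |
| $[.23,.3]$ | $[0,.42]$ | .4389 | .4419 |
| | $[.42,.5]$ | .4076 | .4317 |
| | $[.5,.7]$ | .3993 | .4032 |
| | $[.7,1]$ | .3464 | .3585 |
| $[.3,.36]$ | $[0,.5]$ | .4207 | .4317 |
| | $[.5,.65]$ | .4069 | .4106 |
| | $[.65,1]$ | .3559 | .3585 |
| $[.36,.45]$ | $[0,.63]$ | .4091 | .4135 |
| | $[.63,.8]$ | .3843 | .3882 |
| | $[.8,1]$ | .3306 | .3585 |

### S1.4 Proof of Corollary 3.2

After translating, scaling, and possibly exchanging the axes, the rectangle is $[-1/2,1/2]\times[-b/2,b/2]$ with $b\ge1$. Compress it vertically onto $Q$. No distance from a point to a line increases. If $b>1$, every positive distance to a nonvertical line strictly decreases. By Theorem 3.1, the lines $x=x_k$ are then the unique optimum.

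Axis-parallel optima have rectangular clusters, within which $X$ and $Y$ are independent. The diagonals of $Q$ have the clusters $\{xy>0\}$ and $\{xy<0\}$. These have means zero, variances $1/12$, and covariances $\pm1/16$, so both squared correlations equal $9/16$. ∎

### S1.5 Proof of Theorem 3.3

**The rank process.** Let $\Pi_n$ be the product of the marginals of $P_n$, and put
$$
\mathbb D_n(x,y)=\sqrt n\,(P_n-\Pi_n)\big([-1/2,x]\times[-1/2,y]\big).
$$
Up to a uniform $O(n^{-1/2})$ error, this is the empirical copula process. Under independence, it converges weakly in the supremum norm to a continuous centered Gaussian process $\mathbb D$ whose covariance is the product of two Brownian bridge covariances (Blum et al., 1961; Fermanian et al., 2004). By almost sure representation, we may assume that $\mathbb D_n\to\mathbb D$ uniformly, and argue along a fixed sample path.

The process $\mathbb D$ vanishes on $\partial Q$. For functions $\varphi,\psi$ of bounded variation with integral zero, the variables $Z(\varphi,\psi)=\iint\mathbb D\,d\varphi\,d\psi$ are jointly Gaussian and centered, with
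$$
\operatorname{cov}\{Z(\varphi_1,\psi_1),Z(\varphi_2,\psi_2)\}=\int\varphi_1\varphi_2\int\psi_1\psi_2.\tag{S12}
$$

**A uniform expansion.** Let $\mathcal B$ be the compact set of configurations whose lines all meet $Q$. For $B\in\mathcal B$, put $f_B(z)=\min_{\ell\in B}d_\perp^2(z,\ell)$. The functions $\|z\|^2-f_B(z)$ are convex and uniformly Lipschitz on $Q$. Hence the signed measures $\nu_B=\partial_x\partial_yf_B$ on the interior of $Q$ have uniformly bounded total variation. For the same reason, the midpoint rule $\Pi_n$ integrates $f_B$ with error $O(n^{-2})$. Integration by parts gives, uniformly on $\mathcal B$,
$$
W(B,P_n)=W(B,\Pi)+n^{-1/2}\int\mathbb D_n\,d\nu_B+O(n^{-2}).\tag{S13}
$$
If $B_n\to B$, then $f_{B_n}\to f_B$ uniformly. Since $\mathbb D$ is continuous and vanishes on $\partial Q$, it follows that
$$
\int\mathbb D_n\,d\nu_{B_n}\to\int\mathbb D\,d\nu_B.\tag{S14}
$$

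By (S13), sample minimizers in $\mathcal B$ approach the finite set of optima in Theorem 3.1. For large $n$, there are no sample minimizers outside $\mathcal B$. Indeed, translating the lines that miss $Q$ until they touch it would give a minimizer in $\mathcal B$ that is far from every population optimum. It remains to compare the minima over small fixed neighborhoods of the population optima. Write $h=1/K$ and $W_0=h^2/12$.

**Near the vertical optimum.** Parametrize the lines as $x=x_k+\alpha_k+\beta_ky$, and put $\theta=(\alpha,\beta)$. Displace the points $x_k$ by a small vector $\delta$. The gap costs in Section S1.2 show that the one-dimensional mean squared error becomes $W_0+h\,\delta^{\mathsf T}M\delta+O(\|\delta\|^3)$.

Take $\delta=\alpha+\beta y$ and integrate over $y$. Passing from horizontal to perpendicular distance multiplies the $k$th squared residual by $(1+\beta_k^2)^{-1}$, which contributes $-h^3\|\beta\|^2/12+O(\|\theta\|^3)$. Thus
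$$
W(\theta,\Pi)=W_0+h\,\alpha^{\mathsf T}M\alpha+\frac h{12}\,\beta^{\mathsf T}(M-h^2I)\beta+O(\|\theta\|^3).\tag{S15}
$$
The quadratic form is positive definite, by the eigenvalues listed in Section 3.2.

In cluster $k$, the measure $\nu_\theta$ has density $-2\beta_k/(1+\beta_k^2)$. The boundary between clusters $k$ and $k+1$ has slope $dx/dy=(\beta_k+\beta_{k+1})/2+O(\|\theta\|^2)$, and $\partial_xf_\theta$ jumps across it by $-2h+O(\|\theta\|)$. This boundary therefore carries the measure $\{h(\beta_k+\beta_{k+1})+O(\|\theta\|^2)\}\,dy$.

Let $r_k(x)=(x-x_k)\mathbb 1(|x-x_k|<h/2)$. The measure $dr_k$ is Lebesgue measure on this interval, minus atoms of size $h/2$ at its ends. Comparing the two measures, as $n\to\infty$ and $\theta\to0$,
$$
\int\mathbb D_n\,d\nu_\theta=-2\sum_k\beta_kZ(r_k,\mathrm{id})+o(\|\theta\|).\tag{S16}
$$

Put $\xi_k=12h^{-3/2}Z(r_k,\mathrm{id})$ and $\eta_k=12h^{-3/2}Z(\mathrm{id},r_k)$. We have $\int r_k^2=\int xr_k(x)\,dx=h^3/12$. By (S12), $(\xi,\eta)$ has the distribution stated in Section 3.2.

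Equations (S13), (S15), and (S16) first show that a minimizer $\widehat\theta$ in this neighborhood is $O(n^{-1/2})$. They then give
$$
\sqrt n\,\widehat\beta\to\frac{\sqrt h}{1-h^2}\,A\xi,\qquad n\{W(\widehat\theta,P_n)-W_0\}\to-\frac{h^2}{12(1-h^2)}\,\xi^{\mathsf T}A\xi.\tag{S17}
$$

Suppose that $\widehat\theta$ is a global minimizer. Then each line minimizes the sum of squared distances within its own cluster. So $(\widehat\beta_k,1)^{\mathsf T}$ is an eigenvector of that cluster's covariance matrix, that is,
$$
(1-\widehat\beta_k^2)\,\widehat\sigma_{xy,k}=\widehat\beta_k\,(\widehat\sigma_{yy,k}-\widehat\sigma_{xx,k}).
$$
The clusters converge to the vertical strips, so $\widehat p_k\to h$, $\widehat\sigma_{xx,k}\to h^2/12$, and $\widehat\sigma_{yy,k}\to1/12$. Consequently,
$$
\sqrt n\,\widehat\rho_k\to h^{-1/2}(A\xi)_k,\qquad nR^2_{\mathcal{GR}}\to\|A\xi\|^2.
$$

**Comparison of the optima.** The same argument applies near the horizontal optimum, with $\eta$ in place of $\xi$. The vector $(\xi,\eta)$ is nondegenerate, so $\xi^{\mathsf T}A\xi\ne\eta^{\mathsf T}A\eta$ almost surely. By (S17), the neighborhood with the larger quadratic form eventually has the smaller minimum. For $K\ge3$, there is no other optimum, which proves part 1.

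For $K=2$, the diagonals have $f_B=(|x|-|y|)^2/2$. Hence $\int\mathbb D\,d\nu_B=-Z_0$, where $Z_0=Z(|\cdot|-1/4,\ |\cdot|-1/4)$. By (S12), $Z_0$ has positive variance and is independent of $(\xi,\eta)$. It is also the limit of $\sqrt n$ times the sample covariance of $|U_i|$ and $|V_i|$.

The minimum of $W(\cdot,P_n)$ near the diagonals is
$$
W_0-n^{-1/2}\{Z_0+o(1)\}.
$$
The upper bound follows by evaluating (S13) at the diagonals. The lower bound follows from (S13), (S14), and $W(\cdot,\Pi)\ge W_0$. By (S17), the other two local minima are $W_0+O(n^{-1})$.

If $Z_0>0$, then $E_n$ eventually occurs and the global minimizers converge to the diagonals. The within-cluster moments converge to those in Section S1.4, so $R^2_{\mathcal{GR}}\to9/16$. If $Z_0<0$, then $E_n$ eventually fails and $nR^2_{\mathcal{GR}}\to\Lambda_2$. Each sign has probability $1/2$ and is independent of $\Lambda_2$, which proves part 2. ∎
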